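# What Point Process Learning estimates from a single test function

Claude

*Autonomous unpublished manuscript*

## Abstract

Point Process Learning (PPL), due to Cronie et al. (2024), fits a Papangelou conditional intensity by minimising prediction errors over repeated thinnings of a point pattern. Jansson and Cronie (2024) recommend the mean absolute and the mean squared prediction error as loss functions. They use them to estimate several parameters from one scalar test function, which would give Takacs-Fiksel estimation only one equation. In this paper we determine what these loss functions estimate. On growing windows, both minimise the between-fold variance over the zero set of the mean prediction error. For the usual Stoyan-Grabarnik test function this is the wrong target. If the retention probability $p$ tends to zero, the fitted model becomes a Poisson process whatever the true interaction. If $p$ is fixed and the data form a sparse Strauss process, the fitted interaction parameter is close to an explicit function of $p$ alone. In contrast, as $p$ tends to zero, the single test function $\log(C/\lambda_\theta)$ with $C\ge \mathrm e\sup\lambda_\theta$ consistently estimates any number of parameters. We show that it is the only non-constant test function with this property, that the constant $\mathrm e$ is sharp, and that $p$ cannot be kept fixed. With the squared loss and suitable cross-validation parameters, it attains the parametric rate.

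*Keywords:* consistency, cross-validation, Gibbs point process, identifiability, prediction error, Strauss process

## 1 Introduction

Point Process Learning (PPL) was introduced by Cronie et al. (2024) as a cross-validation approach to point process inference. A point pattern is thinned $k$ times, each thinning is predicted from the remaining points, and the $k$ prediction errors are combined into a loss function. The prediction errors extend the innovations of Baddeley et al. (2005), which underlie Takacs-Fiksel estimation.

Jansson and Cronie (2024) show that a scaled sum of prediction errors tends to an innovation in the leave-one-out limit; see Jansson Valter and Cronie (2026) for the journal version. Jansson (2024) also studies a form of PPL based on estimating equations. The loss functions recommended in practice, $\mathcal L_1$ and $\mathcal L_2$, are of a different kind, since they take absolute values or squares before averaging. In the simulations of Jansson and Cronie (2024) they are used to estimate up to four parameters from one scalar test function, and PPL is reported to have fewer identifiability problems than earlier methods. This is surprising. In Takacs-Fiksel estimation, identifiability is delicate even with as many test functions as parameters (Coeurjolly et al., 2012). We therefore ask where the missing equations come from, and whether the true parameter satisfies them. To our knowledge, this has not been studied.

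Theorem 1 answers the first question: the missing equations come from minimising the variance between folds. The answer to the second depends on the test function. Theorems 2 and 3 show that a logarithmic test function recovers the whole parameter vector and that no other non-constant one does. Theorem 4 gives an asymptotic expansion of the resulting estimator. None of these results requires mixing or uniqueness of the Gibbs measure.

For the Stoyan-Grabarnik test function the answer is negative, and we identify the wrong limits (Theorems 5 and 6). For instance, fit a Strauss model by $\mathcal L_2$ with $p=1/2$ and $k\to\infty$. Then every pattern made up of isolated points and at least one isolated pair gives exactly $\widehat\gamma=1/2$ (Lemma 3). This is also the true value in the Strauss simulations of Jansson and Cronie (2024). Finally, Theorem 7 shows that for fixed $p$ no change of test function restores consistency.

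Section 2 fixes the setting. Section 3 contains the general limit theorem and the results on the logarithmic test function. Section 4 treats the Stoyan-Grabarnik test function and specific models, and Section 5 is a discussion. All proofs are in Appendix A.

## 2 Preliminaries

We write $|A|$ for the volume of $A\subseteq\mathbb R^d$, $o$ for the origin and $b(u,R)$ for a closed ball. For a fixed $R>0$, $D(u,\mathbf x)$ is the number of points of $\mathbf x\setminus\{u\}$ in $b(u,R)$.

### 2.1 Gibbs models and test functions

A point process $X$ on $\mathbb R^d$ has conditional intensity $\lambda_X$ if it satisfies the Georgii-Nguyen-Zessin (GNZ) formula
$$
\mathbb E\sum_{x\in X}g(x,X\setminus\{x\})=\int\mathbb E[g(u,X)\lambda_X(u|X)]\,\mathrm du
$$
for all non-negative measurable $g$ (see Dereudre, 2019). Inside an expectation, a function written without arguments is evaluated at $(o,X)$. Except in Lemmas 2 and 3, we assume the following.

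**(C1)** $X$ is stationary and ergodic, with intensity $\rho>0$ and a translation invariant conditional intensity $\lambda_X\le\bar\lambda<\infty$.

**(C2)** The model is $\lambda_\theta(u|\mathbf x)=\exp\{\theta^\top S(u,\mathbf x)\}$, where $\theta$ ranges over a compact box $\Theta\subseteq\mathbb R^r$ with non-empty interior. The statistic $S$ is translation invariant, depends on $\mathbf x$ only through $\mathbf x\cap b(u,R)$, has first coordinate $1$, and satisfies $\|S\|\le K(1+D)$ for a constant $K$. The matrix $\mathbb E[\lambda_XSS^\top]$ is positive definite.

**(C3)** The test function is $h_\theta=f(\lambda_\theta)$, where $f:(0,\infty)\to\mathbb R$ is smooth. For each $l\ge0$ there is a $K$ with $|f^{(l)}(t)|\le K(t^K+t^{-K})$.

The model need not contain $\lambda_X$ unless we say so. We write $\beta=\mathrm e^{\theta_1}\in[\beta_-,\beta_+]$. Condition (C3) covers $f(t)=1/t$, the test function of Stoyan and Grabarnik (1991).

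Our main example is the Strauss model $\lambda_\theta=\beta\gamma^D$, where $\theta=(\log\beta,\log\gamma)$ and $\gamma\in[\gamma_-,1]$ with $0<\gamma_-<1$. A stationary ergodic Strauss process exists for every such parameter (Dereudre, 2019). For this process the GNZ formula gives
$$
(l+1)\,\mathbb P(D=l+1)=\int_{b(o,R)}\mathbb E[\mathbf 1\{D=l\}\lambda_X(u|X)]\,\mathrm du. \tag{2.1}
$$
Hence $D$ takes every value in $\{0,1,\dots\}$ with positive probability, and (C2) holds. Geyer saturation and area-interaction models also have the form in (C2) once their radii and thresholds are fixed.

### 2.2 Point Process Learning

Let $W_n=[-n,n)^d$, and suppose that $X$ is observed up to distance $R$ from $W_n$. In Monte-Carlo cross-validation, each point is placed in the validation set $X_i^V$ with probability $p$, and otherwise in the training set $X_i^T$. This is done independently over points and over $i=1,\dots,k$. We put $q=1-p$. The prediction errors and loss functions are
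$$
\mathcal I_i(\theta)=\sum_{x\in X_i^V\cap W_n}h_\theta(x,X_i^T)-p\int_{W_n}h_\theta(u,X_i^T)\lambda_\theta(u|X_i^T)\,\mathrm du, \tag{2.2}
$$
$$
\mathcal L_j(\theta)=\frac1k\sum_{i=1}^k|\mathcal I_i(\theta)|^j,\qquad j=1,2 .
$$
The factor $p$ in (2.2) is the PPL-weight recommended by Jansson and Cronie (2024). It is the exact weight for Poisson models.

Throughout, $\widehat\theta_n$ is any measurable minimiser over $\Theta$ of $\mathcal L_1$ or of $\mathcal L_2$. It is computed with cross-validation parameters $p_n\in(0,1)$ and $k_n$ satisfying
$$
p_n\to p\in[0,1),\qquad a_n:=p_n|W_n|\to\infty,\qquad k_n\to\infty. \tag{2.3}
$$
Thus the validation sets grow, and $k_n$ may grow arbitrarily slowly. The case $p=0$ means that the validation sets contain a vanishing fraction of the data.

## 3 PPL as constrained variance minimisation

### 3.1 The limit of the estimator

We first consider the mean and variance of a prediction error given the data,
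$$
m_n(p,\theta)=\frac{\mathbb E[\mathcal I_1(\theta)|X]}{p|W_n|},\qquad v_n(p,\theta)=\frac{\operatorname{Var}(\mathcal I_1(\theta)|X)}{p|W_n|}.
$$

**Lemma 1.** *The functions $m_n$ and $v_n$ extend smoothly to $[0,1]\times\Theta$. There are deterministic smooth functions $m$ and $v$ on this set such that*
$$
\mathbb E\|m_n-m\|_{C^2}+\mathbb E\|v_n-v\|_{C^2}\to0 .
$$
*Moreover,*
$$
m(0,\theta)=\mathbb E[h_\theta(\lambda_X-\lambda_\theta)],\qquad v(0,\theta)=\mathbb E[\lambda_Xh_\theta^2]. \tag{3.1}
$$

Heuristically, $\mathcal L_2/a_n\approx a_nm^2+v$. The first term forces $m=0$, which is a single equation, and the second term chooses among its solutions.

**Definition 1.** A zero of $m(p,\cdot)$ is *crossing* if $m(p,\cdot)$ takes both signs in each of its neighbourhoods in $\Theta$. With $v_p^*$ the infimum of $v(p,\cdot)$ over the crossing zeros, the *target set* is
$$
\Theta_p^*=\{\theta\in\Theta:\ m(p,\theta)=0,\ v(p,\theta)\le v_p^*\}.
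$$

When all zeros are crossing, $\Theta_p^*$ is the set of minimisers of $v(p,\cdot)$ subject to $m(p,\cdot)=0$. The following result, proved in Appendix A.2, shows that the two loss functions have the same target.

**Theorem 1.** *Assume (2.3) and that $m(p,\cdot)$ has a crossing zero. Then $\operatorname{dist}(\widehat\theta_n,\Theta_p^*)\to0$ in probability.*

### 3.2 The logarithmic test function

If $\lambda_X=\lambda_{\theta_0}$, then $m(0,\theta_0)=0$ for every $f$. Consistency requires in addition that $\theta_0$ has the smallest variance on the zero set. For $f(t)=\log(C/t)$, with any $C>0$, we have the identity
$$
v(0,\theta)-2m(0,\theta)=v(0,\theta_0)+2\,\mathbb E\int_{\lambda_{\theta_0}}^{\lambda_\theta}\log\Big(\frac{C}{\mathrm et}\Big)\frac{t-\lambda_{\theta_0}}{t}\,\mathrm dt . \tag{3.2}
$$
The last term is non-negative when the conditional intensities are at most $C/\mathrm e$. The identity and the next result are proved in Appendix A.3.

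**Theorem 2.** *Let $\lambda_X=\lambda_{\theta_0}$, where $\theta_0\in\Theta$ and $\beta_0\in(\beta_-,\beta_+)$. Let $f(t)=\log(C/t)$, where $\lambda_\theta(u|\mathbf x)\le C/\mathrm e$ for all $\theta\in\Theta$, $u$ and $\mathbf x$. If (2.3) holds with $p=0$, then $\widehat\theta_n\to\theta_0$ in probability.*

There is no restriction on the number $r$ of parameters. Multiplying $f$ by a non-zero constant does not change the estimator. Apart from this, the test function is already forced by the Strauss model, as we prove in Appendix A.4.

**Theorem 3.** *Consider the Strauss model with $R$, $\beta_+$ and $\gamma_-$ fixed. Let (2.3) hold with $p=0$, and let $f$ be non-constant on $(0,\beta_+]$. The following are equivalent.*

1. *For every $\beta_-\in(0,\beta_+)$ and every stationary ergodic Strauss process with parameter $\theta_0$ in the interior of $\Theta$, we have $\widehat\theta_n\to\theta_0$ in probability.*
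2. *$f(t)=c\log(C/t)$ on $(0,\beta_+]$, for some $c\neq0$ and $C\ge\mathrm e\beta_+$.*

For constant $f$ the function $v(0,\cdot)$ is constant, so it does not distinguish between the zeros of $m(0,\cdot)$.

These results have relatives outside point process statistics. An averaged squared residual is known to carry a variance term that moves its minimiser; see Antos et al. (2008) for Bellman residuals. The last term of (3.2) is a divergence of the type that generates proper scoring rules (Gneiting and Raftery, 2007). Theorem 3 resembles the characterisation of the logarithmic score by Bernardo (1979), although here the score is not chosen but arises from the variance between folds.

### 3.3 Rate of convergence

In the setting of Theorem 2, let $\theta_0$ be interior to $\Theta$, and write $\lambda=\lambda_{\theta_0}$ and $h=h_{\theta_0}$. Since $\beta_0<\beta_+$, we have $h>1$. Put
$$
H=\mathbb E[\lambda(h-1)SS^\top],\quad w=\mathbb E[\lambda hS],\quad J=\begin{pmatrix}H&w\\w^\top&0\end{pmatrix},\quad g=\begin{pmatrix}(h-1)S\\h\end{pmatrix}.
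$$
Then $H$ is positive definite and $w\ne0$, so $J$ is invertible. Let $\Pi$ consist of the first $r$ rows of $J^{-1}$. The innovation associated with $g$ is
$$
\mathcal J_n=\sum_{x\in X\cap W_n}g(x,X\setminus\{x\})-\int_{W_n}g(u,X)\lambda(u|X)\,\mathrm du .
$$

**Theorem 4.** *Under these assumptions, the $\mathcal L_2$ estimator satisfies*
$$
\widehat\theta_n-\theta_0=\frac{\Pi\mathcal J_n}{|W_n|}+p_nb_1+\frac{b_2}{p_n|W_n|}+O_P(k_n^{-1/2})+o_P\Big(p_n+\frac1{p_n|W_n|}\Big),
$$
*where $\mathcal J_n=O_P(|W_n|^{1/2})$ and*
$$
b_1=\Pi\,\partial_p\begin{pmatrix}\nabla_\theta(m-v/2)\\m\end{pmatrix}(0,\theta_0),\qquad b_2=\frac{H^{-1}w}{w^\top H^{-1}w}\neq0 .
$$
*In particular, if $k_n$ is of order $|W_n|$ and $p_n=1/\sqrt{k_n}$, then $\widehat\theta_n-\theta_0=O_P(|W_n|^{-1/2})$.*

The proof is in Appendix A.5. The relation $p=1/\sqrt k$ is the one in Jansson and Cronie (2024, Theorem 2), and here it balances the error terms.

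Since $\mathbb E[\lambda\,\Pi g\,S^\top]$ is the identity matrix, the first term is the linear term of a Takacs-Fiksel estimator with the $r$-dimensional test function $\Pi g$. Cross-validation has thus produced a vector-valued test function from a scalar one. Dividing $J$ and $g$ by $\log C$ shows that, as $C\to\infty$, $\Pi g$ tends to the normalised pseudolikelihood test function $\mathbb E[\lambda SS^\top]^{-1}S$.

## 4 The Stoyan-Grabarnik test function and specific models

For $f(t)=1/t$ and a window $W$, the prediction error is
$$
\mathcal I_i(\theta)=\sum_{x\in X_i^V\cap W}\frac1{\lambda_\theta(x|X_i^T)}-p|W|. \tag{4.1}
$$
Up to a constant factor, this is the setup simulated by Jansson and Cronie (2024). Their two other weight estimates do not depend on the location, the fold or $\beta$, so they only reparametrise $\beta$ in (4.1). When $\beta$ is unrestricted, all three weights therefore give the same estimates of the interaction parameters. The results of this section are proved in Appendices A.6 to A.9.

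**Theorem 5.** *Let $f(t)=1/t$ and $\rho\in(\beta_-,\beta_+)$, and suppose that $\theta_{\mathrm P}=(\log\rho,0,\dots,0)\in\Theta$. If (2.3) holds with $p=0$, then $\widehat\theta_n\to\theta_{\mathrm P}$ in probability.*

In other words, the fitted model tends to a homogeneous Poisson process however strong the true interaction is.

For fixed $p$ we begin with two exact calculations. Given a finite pattern $\mathbf x\subseteq W$, let
$$
\mathcal L_2^\infty(\theta)=\mathbb E[\mathcal I_1(\theta)^2|X=\mathbf x],
$$
with $\mathcal I_1$ as in (4.1). This is the almost sure limit of $\mathcal L_2(\theta)$ as $k\to\infty$.

### 4.1 Poisson processes

**Lemma 2.** *Consider a Poisson model with positive intensity functions $\rho_\theta$, among which are all positive constants, and let $\mathbf x\ne\emptyset$. Then $\theta$ minimises $\mathcal L_2^\infty$ if and only if*
$$
\rho_\theta(x)=\frac{\#\mathbf x+q/p}{|W|}\quad\text{for all }x\in\mathbf x .
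$$

In a log-linear model with one covariate, the fitted slope is thus zero whenever the covariate varies over the pattern. The PPL-weight is exact here, so the failure is not caused by approximating it. In the Poisson example of Jansson and Cronie (2024), this minimiser has intercept near $\log100\approx4.6$. It lies outside their search grid, which ends at $3$.

### 4.2 Strauss processes

Put
$$
s=p^2+q^2,\qquad \gamma_p=\frac{s}{s+p}.
$$
Join two points when their distance is at most $R$. We call the connected components of sizes one and two *isolated points* and *isolated pairs*.

**Lemma 3.** *Suppose that $\mathbf x$ consists of $n_1\ge0$ isolated points and $n_2\geq1$ isolated pairs. In the Strauss model, $\mathcal L_2^\infty$ has a unique minimiser over $\beta,\gamma>0$, and*
$$
\widehat\gamma=\frac{s\,n_1+2p\,n_2}{(s+p)\,n_1+4p\,n_2}.
$$
*In particular, $\widehat\gamma$ lies between $\gamma_p$ and $1/2$, and it equals $1/2$ when $p=1/2$.*

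The same constant appears on growing windows, for both loss functions.

**Theorem 6.** *Fix $R$, $p\in(0,1)$, $\gamma_0\in(0,1]$ and $\gamma_-\in(0,0.45]$. There are $K,\varepsilon>0$ with the following property. Let $X$ be a stationary ergodic Strauss process with parameters $(\beta_0,\gamma_0)$, where $\beta_0\le\varepsilon$. Fit the Strauss model with $f(t)=1/t$ and $[\beta_-,\beta_+]\supseteq[\beta_0/2,2\beta_0]$. Then, under (2.3),*
$$
\mathbb P(|\widehat\gamma_n-\gamma_p|\le K\beta_0)\to1 .
$$

The value $\gamma_p$ does not depend on the true $\gamma_0$:

| $p$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_p$ | 0.89 | 0.77 | 0.66 | 0.57 | 0.50 | 0.46 | 0.45 | 0.46 | 0.48 |

Jansson and Cronie (2024) simulate with $\gamma_0=0.5$. They find that the error for $\gamma$ is large for small $p$ and falls below that of Takacs-Fiksel estimation when $p>0.3$. Their patterns are not very sparse, and they also estimate $R$ and search over a grid, so Theorem 6 does not apply literally. Still, the table shows that this behaviour can arise from an estimator that is almost insensitive to $\gamma_0$.

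One might hope to repair this at fixed $p$ by another choice of $f$. Our last result shows that this is impossible.

**Theorem 7.** *Let $X$ be a Poisson process with intensity $\rho\in(\beta_-,\beta_+)$. Fit the Strauss model with any $f$ that has no zero in $[\beta_-,\beta_+]$. If (2.3) holds with $p\in(0,1)$, there is a $\delta>0$ such that $\mathbb P(\widehat\gamma_n\le1-\delta)\to1$.*

Thus repulsion is found in completely random data. If instead $f(\beta')=0$ for some $\beta'\in[\beta_-,\beta_+]$, both losses vanish at $(\beta,\gamma)=(\beta',1)$ for every data set.

## 5 Discussion

The losses $\mathcal L_1$ and $\mathcal L_2$ do extract more than one equation from a scalar test function. The additional equations hold at the true parameter throughout the Strauss model only in the logarithmic case, and only as $p\to0$. Our results therefore suggest using $\log(C/\lambda_\theta)$, with $k$ of the order of the number of points and $p=1/\sqrt k$. They also suggest that simulation studies of PPL should vary the true interaction parameter.

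Some cases remain outside our analysis. We have treated interaction radii as known, and the rate is proved only for $\mathcal L_2$. We have not studied non-Poisson models with their exact, intractable PPL-weights. Condition (C2) also excludes the hard-core model, for which good empirical results have been reported (Jansson and Cronie, 2024). Its conditional intensity is constant on its support, so the pull towards a constant in Theorem 5 may well be harmless there.

## A Proofs

Below, $K$ denotes a constant that may change from line to line, and $\nabla$ is the gradient in $\theta$. We drop the fold index when only one fold is involved.

We use two elementary facts. First, iterating the GNZ formula bounds the $l$th factorial moment of $\#(X\cap A)$ by $(\bar\lambda|A|)^l$, so
$$
\mathbb P(\#(X\cap A)=l)\le(\bar\lambda|A|)^l/l!. \tag{A.1}
$$
Hence $K^{\#(X\cap A)}$ is integrable for every $K$ and every bounded $A$. Second, for a smooth function $F$ on a box $T\subseteq\mathbb R^l$, the fundamental theorem of calculus in each variable gives
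$$
\|F\|_{C^2}\le K\sum_{|\alpha|\le l+2}\int_T|\partial^\alpha F| . \tag{A.2}
$$
By Minkowski's inequality, uniform moment bounds for the derivatives of a random $F$ therefore give moment bounds for $\|F\|_{C^2}$.

### A.1 Proof of Lemma 1

For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$, let $Q_z^+$ be its closed $R$-neighbourhood, and let $N_z=\#(X\cap Q_z^+)$. Let $Y_z(\theta)$ be (2.2) with $Q_z$ in place of $W_n$, so that $\mathcal I=\sum_{z\in W_n\cap\mathbb Z^d}Y_z$.

Given $X$, the variable $Y_z$ depends only on how the points in $Q_z^+$ are assigned. Hence two families of these variables are conditionally independent if their index sets are more than $2R+1$ apart in the maximum norm.

By (C2) and (C3), each $\theta$-derivative of $h_\theta$ and of $h_\theta\lambda_\theta$ is bounded by $K^{1+D}$ on $\Theta$. Thus
$$
|\partial_\theta^\alpha Y_z|\le K^{1+N_z}\big(\mathbf 1\{X^V\cap Q_z\neq\emptyset\}+p\big).
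$$
The event in the indicator has conditional probability at most $pN_z$. So for each $\alpha$ and $l\ge1$, uniformly in $p$ and $\theta$,
$$
\mathbb E\big[|\partial_\theta^\alpha Y_z|^l\,\big|\,X\big]\le pK^{1+N_z}. \tag{A.3}
$$

Put $N=N_z+N_{z'}$. Summing over the assignments of the at most $N$ relevant points shows that $\mathbb E[Y_z|X]$ and $\operatorname{Cov}(Y_z,Y_{z'}|X)$ are polynomials in $p$ of degree at most $2N+2$. Their coefficients, and each $\theta$-derivative of these, are bounded by $K^{1+N}$. By (A.3), the constant terms vanish. Hence
$$
\mu_z=p^{-1}\mathbb E[Y_z|X],\qquad c_{z,z'}=p^{-1}\operatorname{Cov}(Y_z,Y_{z'}|X)
$$
are smooth on $[0,1]\times\Theta$, with each derivative bounded by $K^{1+N}$. Define $m=\mathbb E\mu_o$ and $v=\sum_z\mathbb Ec_{o,z}$, where the sum has finitely many non-zero terms. Both are smooth, by dominated convergence.

We have $m_n=|W_n|^{-1}\sum_{z\in W_n}\mu_z$ and $v_n=|W_n|^{-1}\sum_{z,z'\in W_n}c_{z,z'}$. Extending the sum over $z'$ to $\mathbb Z^d$ adds $O(n^{d-1})$ non-zero terms. By the mean ergodic theorem for integer shifts, each derivative of $m_n$ and $v_n$ therefore converges in $L^1$ at each $(p,\theta)$.

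Translating $W_n$ by a fixed vector of $\mathbb R^d$ changes its intersection with only $O(n^{d-1})$ cubes, and the above bounds also hold for subsets of cubes. The limits are thus almost surely invariant under every translation. By ergodicity they equal their expectations, which are the corresponding derivatives of $m$ and $v$. Now (A.2) and dominated convergence give the convergence in $C^2$.

Finally, as $p\to0$ with $X$ and $n$ fixed, assignments with two or more validation points in the observed region have probability $O(p^2)$. Keeping the remaining assignments gives
$$
\begin{aligned}
|W_n|\,m_n(0,\theta)&=\sum_{x\in X\cap W_n}h_\theta(x,X\setminus\{x\})-\int_{W_n}h_\theta(u,X)\lambda_\theta(u|X)\,\mathrm du,\\
|W_n|\,v_n(0,\theta)&=\sum_{x\in X\cap W_n}h_\theta(x,X\setminus\{x\})^2 .
\end{aligned}\tag{A.4}
$$
Taking expectations and using the GNZ formula yields (3.1). ∎

### A.2 Proof of Theorem 1

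Define the normalised fluctuations
$$
G_i(\theta)=a_n^{-1/2}\big(\mathcal I_i(\theta)-\mathbb E[\mathcal I_i(\theta)|X]\big),\qquad \bar G=k_n^{-1}\sum_iG_i .
$$
Given $X$, the $G_i$ are independent and identically distributed, with mean zero and variance $v_n(p_n,\cdot)$. Let $\zeta$ be a standard normal variable.

**Lemma 4.** *Under (2.3), the following hold.*

1. *$\sup_n\mathbb E\|G_1\|_{C^2}^4<\infty$.*
2. *$\|\bar G\|_{C^2}$ and $\|k_n^{-1}\sum_iG_i^2-v_n(p_n,\cdot)\|_{C^2}$ are $O_P(k_n^{-1/2})$.*
3. *For fixed $t\in\mathbb R$, $\theta\in\Theta$ and $j\in\{1,2\}$, we have $k_n^{-1}\sum_i|t+G_i(\theta)|^j\to\mathbb E|t+v(p,\theta)^{1/2}\zeta|^j$ in probability.*

*Proof.* Let $l\ge2$. The conditional joint cumulant of $\partial^\alpha Y_{z_1},\dots,\partial^\alpha Y_{z_l}$ vanishes unless the indices are connected by steps of length at most $2R+1$. Each $z$ belongs to a bounded number of such tuples. By Hölder's inequality and (A.3), each joint cumulant has absolute value at most $p_n\sum_{i\le l}K^{1+N_{z_i}}$. The $l$th conditional cumulant of $\partial^\alpha G_1(\theta)$ therefore satisfies
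$$
|\kappa_l(\partial^\alpha G_1(\theta)|X)|\le a_n^{1-l/2}\,\frac1{|W_n|}\sum_{z\in W_n}K^{1+N_z}. \tag{A.5}
$$
The average on the right is bounded in $L^2$. A centred fourth moment equals $\kappa_4+3\kappa_2^2$, so $\sup_{n,\theta}\mathbb E|\partial^\alpha G_1(\theta)|^4<\infty$ for every $\alpha$. With (A.2), this gives part 1.

Each derivative of either function in part 2 is an average of $k_n$ conditionally independent centred variables with bounded second moments. Its $L^2$ norm is thus $O(k_n^{-1/2})$, uniformly in $\theta$, and (A.2) gives part 2.

For part 3, Chebyshev's inequality lets us replace the average by $\mathbb E[|t+G_1(\theta)|^j|X]$. By Lemma 1 and (A.5), every subsequence has a further subsequence along which, almost surely, the conditional variance of $G_1(\theta)$ tends to $v(p,\theta)$ and all higher conditional cumulants tend to zero. Along it, the conditional law converges to that of $v(p,\theta)^{1/2}\zeta$, together with all moments. This gives part 3. ∎

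*Proof of Theorem 1.* Fix $j\in\{1,2\}$ and suppress the first argument of $m_n,v_n,m,v$. Put
$$
F_n(t,\theta)=\Big(k_n^{-1}\sum_i|t+G_i(\theta)|^j\Big)^{1/j},\qquad F(t,\theta)=\big(\mathbb E|t+v(\theta)^{1/2}\zeta|^j\big)^{1/j}.
$$
Then $\mathcal L_j(\theta)^{1/j}=a_n^{1/2}F_n(a_n^{1/2}m_n(\theta),\theta)$.

By Lemma 4, $\Gamma_n=(k_n^{-1}\sum_i\|G_i\|_{C^2}^2)^{1/2}$ is $O_P(1)$. The function $F_n$ is $1$-Lipschitz in $t$ and $K\Gamma_n$-Lipschitz in $\theta$, and $F_n(t,\theta)\ge|t|-\Gamma_n$. Part 3 of Lemma 4 therefore gives $F_n\to F$ in probability, uniformly on compact sets. Since $F$ is even and convex in $t$,
$$
F(t,\theta)\ge F(0,\theta)=c_jv(\theta)^{1/2},\qquad c_j=(\mathbb E|\zeta|^j)^{1/j}.
$$

Let $\theta'$ be a crossing zero and let $\delta>0$. Choose $\theta^\pm\in\Theta$ within $\delta$ of $\theta'$ such that $m(\theta^-)<0<m(\theta^+)$. With probability tending to one, $m_n$ has the same signs at these points, so it vanishes somewhere on the segment between them. Compare $\widehat\theta_n$ with that zero, and write $\widehat t_n=a_n^{1/2}m_n(\widehat\theta_n)$. We obtain
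$$
F_n(\widehat t_n,\widehat\theta_n)\le c_j\sup_{\|\theta-\theta'\|\le\delta}v(\theta)^{1/2}+o_P(1).
$$
As $\theta'$ and $\delta$ are arbitrary, $F_n(\widehat t_n,\widehat\theta_n)\le c_j(v_p^*)^{1/2}+o_P(1)$.

It follows that $\widehat t_n=O_P(1)$. Since $a_n\to\infty$, Lemma 1 gives $m(\widehat\theta_n)\to0$ in probability. Furthermore,
$$
c_jv(\widehat\theta_n)^{1/2}\le F(\widehat t_n,\widehat\theta_n)=F_n(\widehat t_n,\widehat\theta_n)+o_P(1)\le c_j(v_p^*)^{1/2}+o_P(1).
$$
Thus the continuous function $|m|+\max(v-v_p^*,0)$ tends to zero in probability at $\widehat\theta_n$. Its zero set is $\Theta_p^*$ and $\Theta$ is compact, so the result follows. ∎

### A.3 Proof of Theorem 2

For $f(t)=\log(C/t)$ and $t_0>0$, let $\psi(t)=t_0f(t)^2-2f(t)(t_0-t)$. Then
$$
\psi'(t)=2(f(t)-1)\frac{t-t_0}{t}.
$$
Take $t_0=\lambda_{\theta_0}$. By (3.1), $\mathbb E\psi(\lambda_\theta)=v(0,\theta)-2m(0,\theta)$ and $\mathbb E\psi(\lambda_{\theta_0})=v(0,\theta_0)$, which proves (3.2). For later use, differentiation gives, for every $C>0$,
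$$
\nabla(v/2-m)(0,\theta_0)=0,\qquad\nabla^2(v/2-m)(0,\theta_0)=\mathbb E[\lambda_{\theta_0}(h_{\theta_0}-1)SS^\top]. \tag{A.6}
$$

Under the assumption on $C$, we have $\log(C/(\mathrm et))>0$ strictly between the limits of the integral in (3.2). The integral is therefore positive whenever $\lambda_\theta\ne\lambda_{\theta_0}$. By (C2), this has positive probability if $\theta\ne\theta_0$. Hence $v(0,\theta)>v(0,\theta_0)$ at every zero $\theta\neq\theta_0$ of $m(0,\cdot)$.

If only $\beta$ is varied, then $m(0,\theta)=(1-\beta/\beta_0)\mathbb E[h_\theta\lambda_{\theta_0}]$ with $h_\theta\ge1$. So $\theta_0$ is a crossing zero, $\Theta_0^*=\{\theta_0\}$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 3

Statement 2 implies statement 1 by Theorem 2. Assume statement 1. Fix $\beta_0\in(0,\beta_+)$ with $f(\beta_0)\ne0$, take $\beta_-<\beta_0$, and consider Strauss processes with parameters $(\beta_0,\gamma_0)$ as $\gamma_0\uparrow1$.

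We have $0\le\beta_0-\lambda_X\le\beta_0(1-\gamma_0)D$. By (2.1) and (A.1), the law of $D$ therefore tends to that of a Poisson variable $D_*$ with mean $\beta_0|b(o,R)|$. All functions of $D$ below are bounded by $K^{1+D}$, uniformly for $\gamma_0$ near $1$. Their expectations thus converge, by (A.1).

Put $\phi(t)=tf'(t)$, $\lambda=\lambda_{\theta_0}$ and $\omega=\lambda f(\lambda)$. With $S=(1,D)^\top$, (3.1) gives
$$
\nabla m(0,\theta_0)=-\mathbb E[\omega S],\qquad\nabla v(0,\theta_0)=2\,\mathbb E[\omega\phi(\lambda)S].
$$
Since $\mathbb E\omega\to\beta_0f(\beta_0)\ne0$, for $\gamma_0$ near $1$ the zeros of $m(0,\cdot)$ near $\theta_0$ form a smooth curve of crossing zeros. Consistency and Theorem 1 imply $\theta_0\in\Theta_0^*$. So $\theta_0$ minimises $v(0,\cdot)$ on this curve, and the two gradients are parallel.

This can be written as
$$
\mathbb E[\omega]\,\mathbb E[\omega\chi D]-\mathbb E[\omega\chi]\,\mathbb E[\omega D]=0,\qquad\chi=\frac{\phi(\beta_0\gamma_0^D)-\phi(\beta_0)}{\log\gamma_0}.
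$$
For each value of $D$, we have $\chi\to\beta_0\phi'(\beta_0)D$. In the limit,
$$
\beta_0^3f(\beta_0)^2\phi'(\beta_0)\operatorname{Var}(D_*)=0 .
$$
Thus $f\phi'=0$ on $(0,\beta_+)$. If $\phi'$ were non-zero at a point, then $f$ would vanish near that point, and so would $\phi'$. Hence $\phi$ is constant. As $f$ is non-constant, $f(t)=c\log(C/t)$ with $c\ne0$ and $C>0$, and we may take $c=1$.

Suppose that $C<\mathrm e\beta_+$. Choose $\beta_0\in(C/\mathrm e,\beta_+)$ with $\beta_0\ne C$, so that $0\neq f(\beta_0)<1$. As $\gamma_0\uparrow1$, the Hessian in (A.6) tends to
$$
\beta_0(f(\beta_0)-1)\,\mathbb E[(1,D_*)^\top(1,D_*)],
$$
which is negative definite. For $\gamma_0$ near $1$, the point $\theta_0$ is then a strict local maximiser of $v(0,\cdot)-2m(0,\cdot)$, and hence of $v(0,\cdot)$ on the curve of zeros. This contradicts the minimality found above. ∎

### A.5 Proof of Theorem 4

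Write $\mathcal J_n$ as a sum of innovations over the cubes $Q_z$. These are square integrable, by (A.1). By the GNZ formula, the innovation over $Q_z$ has conditional mean zero given $X\setminus Q_z$. Innovations over cubes more than $R$ apart are therefore uncorrelated, and $\mathcal J_n=O_P(|W_n|^{1/2})$.

Put
$$
\bar m=m_n(p_n,\cdot)+a_n^{-1/2}\bar G,\qquad\bar v=k_n^{-1}\sum_iG_i^2-\bar G^2 .
$$
Then $\mathcal L_2/a_n=a_n\bar m^2+\bar v$ exactly. By Lemma 4, $\bar m$ and $\bar v$ differ from $m_n(p_n,\cdot)$ and $v_n(p_n,\cdot)$ by $O_P(k_n^{-1/2})$ in $C^2$. By Lemma 1, they converge in probability in $C^2$ to $m(0,\cdot)$ and $v(0,\cdot)$.

By Theorem 2, $\widehat\theta_n$ is interior with probability tending to one. With $\nu_n=-1-a_n\bar m(\widehat\theta_n)$, the first order condition and the definition of $\nu_n$ read
$$
\nabla(\bar v/2-\bar m)(\widehat\theta_n)-\nu_n\nabla\bar m(\widehat\theta_n)=0,\qquad-\bar m(\widehat\theta_n)-\nu_n/a_n=1/a_n .
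$$
Expand $\nabla(\bar v/2-\bar m)$ and $\bar m$ around $\theta_0$. Using (A.6), $\nabla m(0,\theta_0)=-w$ and $1/a_n\to0$, we obtain
$$
(J+o_P(1))\begin{pmatrix}\widehat\theta_n-\theta_0\\\nu_n\end{pmatrix}=\begin{pmatrix}\nabla(\bar m-\bar v/2)\\\bar m\end{pmatrix}(\theta_0)+\begin{pmatrix}0\\1/a_n\end{pmatrix}. \tag{A.7}
$$

Since $\nabla h_\theta=-S$ and $\nabla\lambda_\theta=\lambda_\theta S$, (A.4) gives
$$
\begin{pmatrix}\nabla(m_n-v_n/2)\\m_n\end{pmatrix}(0,\theta_0)=\frac{\mathcal J_n}{|W_n|}.
$$
By the mean value theorem in $p$ and Lemma 1, the first term on the right of (A.7) is therefore
$$
\frac{\mathcal J_n}{|W_n|}+p_n\,\partial_p\begin{pmatrix}\nabla(m-v/2)\\m\end{pmatrix}(0,\theta_0)+o_P(p_n)+O_P(k_n^{-1/2}).
$$
Now solve (A.7), using $|W_n|^{-1/2}\le(p_n+1/a_n)/2$ to absorb the term $o_P(|W_n|^{-1/2})$. The last column of $\Pi$ is $b_2$, so the expansion follows. ∎

### A.6 Proof of Theorem 5

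By (3.1), $m(0,\theta)=\mathbb E[\lambda_X/\lambda_\theta]-1$ and $v(0,\theta)=\mathbb E[\lambda_X/\lambda_\theta^2]$. Since $\mathbb E\lambda_X=\rho$, every zero of $m(0,\cdot)$ satisfies
$$
v(0,\theta)=\frac1\rho+\mathbb E\Big[\lambda_X\Big(\frac1{\lambda_\theta}-\frac1\rho\Big)^2\Big].
$$
By (C2), the last term vanishes only at $\theta_{\mathrm P}$. At $\theta=(\log\beta,0,\dots,0)$ we have $m(0,\theta)=\rho/\beta-1$, so $\theta_{\mathrm P}$ is a crossing zero. Thus $\Theta_0^*=\{\theta_{\mathrm P}\}$, and Theorem 1 applies. ∎

### A.7 Proof of Lemmas 2 and 3

*Proof of Lemma 2.* With $c_x=1/\rho_\theta(x)$,
$$
\mathcal L_2^\infty=p^2\Big(\sum_{x\in\mathbf x}c_x-|W|\Big)^2+pq\sum_{x\in\mathbf x}c_x^2 .
$$
This is strictly convex in $(c_x)_{x\in\mathbf x}$. Its gradient vanishes when every $c_x$ equals $p|W|/(p\#\mathbf x+q)$, and the model attains this value. ∎

*Proof of Lemma 3.* For $l=0,1$, let $U_l$ be the number of validation points with $l$ training neighbours. Then $\mathcal I=c^\top U-p|W|$, where $U=(U_0,U_1)^\top$ and $c=(1/\beta,1/(\beta\gamma))^\top$.

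The components contribute independently to $U$. An isolated point contributes $(1,0)$ with probability $p$, and $(0,0)$ otherwise. An isolated pair contributes $(0,0)$, $(0,1)$ or $(2,0)$, with probabilities $q^2$, $2pq$ and $p^2$. So $U$ has mean and covariance matrix
$$
\boldsymbol\mu=\begin{pmatrix}pn_1+2p^2n_2\\2pqn_2\end{pmatrix},\qquad\Sigma=\begin{pmatrix}pqn_1+4p^2(1-p^2)n_2&-4p^3qn_2\\-4p^3qn_2&2pqs\,n_2\end{pmatrix}.
$$
The three values for a pair are not collinear, so $\Sigma$ is positive definite. Hence $\mathcal L_2^\infty=c^\top\Sigma c+(c^\top\boldsymbol\mu-p|W|)^2$ has a unique minimiser in $\mathbb R^2$, which is a positive multiple of $\Sigma^{-1}\boldsymbol\mu$. Direct multiplication gives
$$
\Sigma\begin{pmatrix}sn_1+2pn_2\\(s+p)n_1+4pn_2\end{pmatrix}=q(sn_1+4pqn_2)\,\boldsymbol\mu .
$$
Both coordinates of the minimiser are therefore positive, and the ratio of the first to the second is the stated $\widehat\gamma$. ∎

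### A.8 Proof of Theorem 6

Put $t=1/\gamma\in[1,1/\gamma_-]$ and $Z_x=\mathbf 1\{x\in X^V\}t^{D(x,X^T)}$. Given $X$, the variables $Z_x$ and $Z_y$ are independent unless $x$ and $y$ lie in the same component and within distance $2R$. By (4.1), Lemma 1 and stationarity, $m(p,\theta)=A(t)/\beta-1$ and $v(p,\theta)=B(t)/\beta^2$, where
$$
A(t)=\frac1p\,\mathbb E\sum_{x\in X\cap Q_o}Z_x,\qquad B(t)=\frac1p\,\mathbb E\sum_{x\in X\cap Q_o}\sum_{y\in X}\operatorname{Cov}(Z_x,Z_y|X).
$$

Let $\rho_1$ and $\rho_2$ be the mean numbers of isolated points and isolated pairs per unit volume. By the GNZ formula and $\lambda_X\le\beta_0$, as $\beta_0\to0$,
$$
\rho_1=\beta_0\,\mathbb P(D=0)=\beta_0(1+O(\beta_0)),
$$
$$
\rho_2=\frac{\gamma_0\beta_0^2}2\int_{b(o,R)}\mathbb P\big(D(o,X)=D(y,X)=0\big)\,\mathrm dy=\frac{\gamma_0\beta_0^2|b(o,R)|}2(1+O(\beta_0)).
$$

Let $N$ be the number of points within distance $3R$ of $Q_o$. Components of size at least three contribute at most $\mathbb E[K^{1+N}\mathbf 1\{N\ge3\}]$ in absolute value to each of $A,B,A',B'$. By (A.1), this is $O(\beta_0^3)$.

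For an isolated pair, $Z_x+Z_y$ equals $0$, $t$ or $2$ with probabilities $q^2$, $2pq$ and $p^2$. Consequently,
$$
\begin{aligned}
A(t)&=\rho_1+\rho_2(2qt+2p)+O(\beta_0^3),\\
B(t)&=q\rho_1+\rho_2\big(2qst^2-8p^2qt+4p(1-p^2)\big)+O(\beta_0^3),
\end{aligned}
$$
uniformly in $t$, and these expansions may be differentiated once.

For small $\beta_0$ we have $A(t)\in(\beta_0/2,2\beta_0)$. The zeros of $m(p,\cdot)$ then form the curve $\beta=A(t)$, and all of them are crossing. On this curve $v=B/A^2$. Since $2p^2+q=s+p$,
$$
\frac{\mathrm d}{\mathrm dt}\log\frac{B}{A^2}=\frac{\rho_2}{\rho_1}\big(4st-8p^2-4q+O(\beta_0)\big)=\frac{4s\rho_2}{\rho_1}\Big(t-\frac1{\gamma_p}+O(\beta_0)\Big).
$$
Also $s/p=2p+1/p-2\ge2\sqrt2-2$, so $0.45<\gamma_p<1$ and $1/\gamma_p$ is interior to the range of $t$. Every minimiser of $B/A^2$ is therefore within $O(\beta_0)$ of $1/\gamma_p$. Since $|\gamma-\gamma_p|\le|t-1/\gamma_p|$, Theorem 1 completes the proof. ∎

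### A.9 Proof of Theorem 7

When $\gamma=1$ we have $m(p,\theta)=f(\beta)(\rho-\beta)$. The only zero with $\gamma=1$ is thus $\theta_0=(\log\rho,0)$, and $\partial_{\theta_1}m(p,\theta_0)\ne0$. As $\Theta_p^*$ is compact, by Theorem 1 it suffices to show that $\theta_0\notin\Theta_p^*$.

Put $\mu=\rho|b(o,R)|$, $f_0=f(\rho)$ and $f_1=\rho f'(\rho)$. Let a dot denote the derivative at $\theta_0$ in the direction $(q\mu,-1)$, which points into $\Theta$. With $\eta(u)=q\mu-D(u,X^T)$,
$$
\dot{\mathcal I}=f_1\sum_{x\in X^V\cap W_n}\eta(x)-(f_0+f_1)p\rho\int_{W_n}\eta(u)\,\mathrm du .
$$
Here $X^V$ and $X^T$ are independent Poisson processes with intensities $p\rho$ and $q\rho$. Hence $\mathbb E\eta(u)=0$ and
$$
\mathbb E[\dot{\mathcal I}|X^T]=-f_0p\rho\int_{W_n}\eta(u)\,\mathrm du .
$$
In particular, $\dot m=0$.

Let $N^V$ and $N^T$ be the numbers of validation and training points in $W_n$. At $\theta_0$ we have $\mathcal I-\mathbb E[\mathcal I|X]=f_0(qN^V-pN^T)$, so
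$$
\mathbb E\operatorname{Cov}(\mathcal I,\dot{\mathcal I}|X)=f_0\big(q\operatorname{Cov}(N^V,\dot{\mathcal I})-p\operatorname{Cov}(N^T,\dot{\mathcal I})\big).
$$
Conditioning on $X^T$ gives
$$
\operatorname{Cov}(N^V,\dot{\mathcal I})=f_1p\rho\int_{W_n}\mathbb E\eta(u)\,\mathrm du=0,\qquad\operatorname{Cov}(N^T,\dot{\mathcal I})=f_0pq\rho^2\int_{W_n}|W_n\cap b(u,R)|\,\mathrm du .
$$
By Lemma 1,
$$
\dot v=\lim_{n\to\infty}\frac{2\,\mathbb E\operatorname{Cov}(\mathcal I,\dot{\mathcal I}|X)}{p|W_n|}=-2pq\rho\mu f_0^2<0 .
$$
By the implicit function theorem, a curve of crossing zeros leaves $\theta_0$ in the direction $(q\mu,-1)$, and $v(p,\cdot)$ initially decreases along it. Hence $v_p^*<v(p,\theta_0)$, so $\theta_0\notin\Theta_p^*$. ∎
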